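# Optimal Accuracy and Complexity Tradeoffs for Sparse Pseudo-Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study expected risk minimization over positive functions whose mirror image lies in a reproducing kernel Hilbert space (RKHS), when only pseudo-gradients are available and memory is limited. Under the Polyak–Łojasiewicz condition, Chakraborty, Rajawat and Koppel proved that pseudo-mirror descent with step-size $\eta$ and greedy compression budget $\alpha\eta$ converges linearly to an error of order $\eta+\alpha^2$. Their model order bound is exponential in the input dimension. We improve this result by changing the compression. First, under the same hypotheses and the same budget in mean square, a randomized rule reduces the error to order $\eta(1+\alpha^2)$. It converges exactly at rate $O(1/t)$ with $\alpha$ fixed, and its expected model order is at most a log-determinant. Second, for independent inputs, a one-pass scheme that never stores more than $5k$ points has a compression error of order $k^{-1}\sum_{j>k}\sigma_j$, plus a term inversely proportional to its warm-up length. Here $\sigma_j$ are the unknown eigenvalues of the kernel operator. The model order needed for a given accuracy is therefore proportional to the effective dimension, with no logarithmic factor. This is optimal in the worst case for every eigenvalue decay.

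## I. Introduction

Intensities and densities must be positive, and they are often estimated from streams that are too long to store. Pseudo-mirror descent [2] preserves positivity by updating a dual function in an RKHS and passing it through a positive link. Each update adds a term to the kernel expansion, so the iterates have to be compressed. This work determines how much accuracy the compression must cost.

Chakraborty, Rajawat and Koppel [1], building on [3], compress by kernel orthogonal matching pursuit (KOMP) with budget $\epsilon=\alpha\eta$. In the notation of Sec. V, their main theorem bounds the expected sub-optimality by

$$
\Delta_t\le(1-\rho)^t\Delta_0+\frac1\rho\Big[L\eta^2b^2+\Big(\frac{\eta\omega}{2}+L\eta^2\Big)\alpha^2\Big],\qquad \rho\asymp\eta. \tag{1}
$$

On a compact subset of $\mathbb R^d$, they bound the model order, the number of stored points, by $O(\epsilon^{-d})$. To certify accuracy $\delta$ from (1), one takes $\eta\asymp\delta$ and $\alpha\asymp\sqrt\delta$. The stated model order is then $O(\delta^{-3d/2})$, and the packing argument behind it gives $O(\delta^{-d/2})$ for a Lipschitz feature map.

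Our contributions are as follows.

1. We remove the term $\eta\omega\alpha^2/2$ from (1) by unbiased compression (Algorithm 1, Theorem 1). The accompanying model order bound needs no compactness, bounded coefficients or independence.
2. We give a scheme with a fixed memory (Algorithm 2, Theorem 2). Its model order for accuracy $\delta$ is at most an absolute constant times the effective dimension (Corollary 3). For a Lipschitz feature map this is $O(\delta^{-d/(d+2)})$.
3. We deduce from a quadrature bound of Krieg and Vybíral [4] that this model order is optimal, including its dependence on the problem constants (Proposition 4). We also show that KOMP satisfies neither of our two theorems (Remark 2).

**Additional Context.** Threshold rules based on approximate linear dependence [5] have spectral size bounds [6], [7]. For eigenvalues $j^{-p}$, these are of order $(t/\alpha^2)^{1/p}$, which with (1) certifies a model order of about $\delta^{-2/p}$. We obtain $\delta^{-1/p}$.

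The strongest streaming guarantee we know of comes from combining leverage-score sampling [8]–[10] with a biased-gradient analysis [11]. It stores a number of points equal to the effective dimension times logarithmic factors. Our gain is thus polynomial over [1] and logarithmic over this combination. By Proposition 4, only a constant factor remains.

Point sets without logarithmic oversampling exist by the theorem of Dolbeault, Krieg and Ullrich [12], made constructive in [13]. These constructions take the input distribution as given, and applying them to data requires holding a larger candidate set. Exact continuous volume sampling attains the same tail average for each *fixed* target function [14]. That does not suffice here, because the pseudo-gradients depend on the dictionary. The recent bounds for randomly pivoted Cholesky in [15] concern the trace error and use access to the whole data set.

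Several of our ingredients are borrowed. Unbiased sampling of kernel gradients appears in [16], online sampling by residuals in [17], and determinant counting in [18]. The deletion rule in Algorithm 2 is that of reverse iterative volume sampling [19], and exchange chains for determinantal laws are studied in [20]. Volume sampling followed by residual sampling goes back to [21]. Our analysis of the exchange chain does not require it to mix, and our bound on the residual stage is uniform over all admissible pseudo-gradients.

## II. Problem Formulation

**Notation.** Let $\mathcal H$ be a separable RKHS on $\mathcal X$, identified with its dual. Its kernel $\kappa$ is measurable and normalized so that $\kappa(x,x)\le1$. Write $\varphi(x)=\kappa(x,\cdot)$, and let $\Pi_V$ be the orthogonal projection onto a subspace $V$. For a list $S$ of points, $K_S$ is its Gram matrix and $\mathcal H_S=\operatorname{span}\{\varphi(x):x\in S\}$.

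We minimize a risk $R$ with finite optimal value $R^\star$. As in [1], the estimate is $f=\nabla\psi^*(z)$ with $z\in\mathcal H$, where $\psi$ is the mirror map. The entropic map gives $f=e^z$. Both of our algorithms act only on $z$, so they preserve positivity. Set

$$
F=R\circ\nabla\psi^*,\qquad \Delta_t=\mathbb E[R(f_t)-R^\star]=\mathbb E[F(z_t)-R^\star].
$$

At step $t=0,1,\dots$ we receive a pseudo-gradient $g_t\in\mathcal H$. Let $\mathcal F_t$ contain all randomness drawn before $g_t$, and put $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$. We write

$$
g_t=\gamma z_t+u_t,
$$

where the known constant $\gamma\ge0$ allows for a Tikhonov penalty. Taking $\gamma=0$ imposes no restriction. We start from $z_0=0$. Another starting point can be handled by adding its kernel centers to the dictionary.

For a distribution $P$ on $\mathcal X$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\int\varphi\otimes\varphi\,dP$. Their sum is at most one. The spectral tail and the effective dimension are

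$$
\tau_k=\sum_{j>k}\sigma_j,\qquad \mathcal N(\zeta)=\sum_j\frac{\sigma_j}{\sigma_j+\zeta}.
$$

**Example 1 (Poisson intensity estimation).** Let events have law $P_0$ on $[0,1]^d$, and let $P_1$ be the uniform law. With the positive link $s(y)=\log(1+e^y)$, the penalized likelihood risk of the normalized intensity $f=s(z)$ is

$$
F(z)=-\int\log s(z)\,dP_0+\int s(z)\,dP_1+\frac\gamma2\|z\|^2,\qquad\gamma>0.
$$

An event $x_t\sim P_0$ and a point $x_t'\sim P_1$ give

$$
u_t=-\frac{s'}{s}(z_t(x_t))\,\varphi(x_t)+s'(z_t(x_t'))\,\varphi(x_t').
$$

**Remark 1 (Spectral tails).** Every $k$-dimensional subspace $U$ satisfies $\tau_k\le\sup_x\operatorname{dist}(\varphi(x),U)^2$. On $[0,1]^d$, take $U$ to be spanned by the features of a grid. This gives $\tau_k=O(k^{-2/d})$ if $\varphi$ is Lipschitz. Standard power function estimates [22, Ch. 11] give $\tau_k=O(k^{1-2r/d})$ for Matérn kernels of Sobolev order $r>d/2$, and $\tau_k=O(e^{-c_0k^{1/d}})$ for Gaussian kernels. These bounds hold uniformly in $P$. They also control the eigenvalues, since $\sigma_{2k}\le\tau_k/k$.

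## III. Pseudo-Mirror Descent with Unbiased Compression

A greedy rule can discard the same small component at every step, so that its errors accumulate. Algorithm 1 occasionally keeps such a component and rescales it, which gives the error mean zero.

> **Algorithm 1.** *Input:* step-sizes $\eta_t$ and a constant $\alpha>0$. Set $V_0=\{0\}$. For $t=0,1,\dots$:
>
> 1. Receive $g_t$. Compute $e_t=u_t-\Pi_{V_t}u_t$ and $p_t=\|e_t\|^2/(\|e_t\|^2+\alpha^2)$.
> 2. Draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$.
> 3. If $\xi_t=0$, set $\hat g_t=g_t-e_t$ and $V_{t+1}=V_t$.
> 4. If $\xi_t=1$, set $\hat g_t=g_t-e_t+e_t/p_t$, store $u_t$, and set $V_{t+1}=V_t+\operatorname{span}(u_t)$.
> 5. Update $z_{t+1}=z_t-\eta_t\hat g_t$.

By induction $z_t\in V_t$, so $z_t$ is a combination of $M_t=\sum_{i<t}\xi_i$ stored directions. When $u_t=g_t'\varphi(x_t)$ with a scalar $g_t'$, as in [1], $M_t$ is the model order. Since $\|e_t\|^2(1/p_t-1)=\alpha^2$ whenever $e_t\ne0$,

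$$
\mathbb E[\hat g_t\mid\mathcal F_t,g_t]=g_t,\qquad
\mathbb E\big[\|\hat g_t-g_t\|^2\mid\mathcal F_t,g_t\big]\le\alpha^2. \tag{2}
$$

Compression therefore moves the iterate by at most $\alpha\eta_t$ in root mean square, which is the budget used in [1].

## IV. Pseudo-Mirror Descent with Fixed Memory

The dictionary of Algorithm 1 can keep growing. When independent inputs from a law $P$ are available, a dictionary of fixed size can be selected during a warm-up that uses no gradients. Step 1 below captures the leading eigendirections, and Step 2 samples what remains.

> **Algorithm 2.** *Input:* step-sizes $\eta_t$ and integers $k,B\ge1$. Put $\nu=1/B$ and $T=2kB$.
>
> 1. **Exchange.** Start with a list of $2k-1$ inputs, and draw $t^\circ$ uniformly from $\{0,\dots,T-1\}$. Repeat $t^\circ$ times: insert a new input at a uniformly random position to form a list $Y$, then delete position $i$ with probability proportional to $[(K_Y+\nu I)^{-1}]_{ii}$. Call the result $S$. Run this procedure again, independently, to obtain $S'$. Set $V^\circ=\mathcal H_S+\mathcal H_{S'}$.
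> 2. **Sample residuals.** Read $k$ blocks of $B$ new inputs. From each block keep one point $x$, with probability proportional to $\operatorname{dist}(\varphi(x),V^\circ)$. Keep none if all these distances vanish. Let $V$ be spanned by $V^\circ$ and the features of the kept points.
> 3. **Descend.** For $t=0,1,\dots$, update $z_{t+1}=z_t-\eta_t\Pi_Vg_t$.

Step 2 holds one point per block: each arrival replaces the held point with probability equal to its distance divided by the running sum of distances in the block. The dictionary therefore never exceeds $5k$ points, even during the warm-up. The warm-up reads at most $9kB$ inputs, each once, and requires only kernel evaluations.

## V. Convergence Analysis

The following conditions are imposed along the iterates of the algorithm under study. The constants $D,\lambda,L$ are positive.

**Assumption 1.** $\mathbb E\langle\nabla F(z_t),\bar g_t\rangle\ge D\,\mathbb E\|\nabla F(z_t)\|^2$.

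**Assumption 2.** $\|\nabla F(z_t)\|^2\ge2\lambda\,(F(z_t)-R^\star)$.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz on $\mathcal H$.

**Assumption 4.** $\mathbb E\|g_t\|^2\le b^2+c^2\,\mathbb E\langle\nabla F(z_t),\bar g_t\rangle<\infty$.

These are the hypotheses used in [1, Theorem 1], where $\nabla F(z_t)$ is identified with $\nabla R(f_t)$. Convexity is not assumed. Only Algorithm 2 needs the next condition.

**Assumption 5.** Almost surely, $\mathbb E[u_t\mid\mathcal F_t]=\int h_t(x)\varphi(x)\,dP(x)$ for some function $h_t$ with $|h_t|\le C$. The function $h_t$ may depend on the whole past.

The model order bound in [1] assumes $g_t=g_t'\varphi(x_t)$ with $|g_t'|\le C$, for independent inputs $x_t\sim P$. This implies Assumption 5, with $h_t(x)=\mathbb E[g_t'\mid\mathcal F_t,x_t=x]$.

Example 1 satisfies all five assumptions at every $z$. The inequalities $y/(1+y)\le\log(1+y)\le y$ show that $s'/s$ and $(-\log s)''$ lie in $[0,1]$. Also $0\le s'\le1$ and $0\le s''\le1/4$. We may therefore take $\lambda=\gamma$, $L=\gamma+5/4$, $D=c=1$, $b=C=2$ and $P=(P_0+P_1)/2$.

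We use two step-size regimes. Define

$$
\bar\rho(\eta,\omega)=2\lambda\Big(D-\frac1{2\omega}\Big)\eta-\lambda DLc^2\eta^2 .
$$

- **Constant:** $\eta_t=\eta>0$, with $\omega>1/(2D)$ and $0<\rho\le\min\{1,\bar\rho(\eta,\omega)\}$.
- **Diminishing:** $\eta_t=4/(\lambda D(t+t_0))$, with $t_0\ge\max\{2,\,4Lc^2/(\lambda D)\}$.

Every triple $(\eta,\omega,\rho)$ admitted in [1, Theorem 1] belongs to the constant regime. The next lemma separates the mean of the compression error from its variance, following [11]. It is proved in Appendix A.

**Lemma 1.** *Let Assumptions 1–4 hold and let $z_{t+1}=z_t-\eta_t\hat g_t$. Suppose that, for all $t$,*

$$
\mathbb E\big\|\mathbb E[\hat g_t-g_t\mid\mathcal F_t]\big\|^2\le\beta^2,\qquad
\mathbb E\|\hat g_t\|^2\le\mathbb E\|g_t\|^2+v^2 .
$$

*Then, for $t\ge1$, the constant and diminishing regimes give, respectively,*

$$
\Delta_t\le(1-\rho)^t\Delta_0+\frac{L\eta^2(b^2+v^2)+\eta\omega\beta^2}{2\rho},
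$$

$$
\Delta_t\le\frac{t_0^2\,\Delta_0}{(t+t_0)^2}+\frac{8L(b^2+v^2)}{\lambda^2D^2\,t}+\frac{2\beta^2}{\lambda D^2}.
$$

### A. Accuracy and Model Order of Algorithm 1

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies the following for every $\alpha>0$ and $t\ge1$.*

*(i) With constant step-size,*

$$
\Delta_t\le(1-\rho)^t\Delta_0+\frac{L\eta^2(b^2+\alpha^2)}{2\rho}. \tag{3}
$$

*(ii) With diminishing step-size,*

$$
\Delta_t\le\frac{t_0^2\,\Delta_0}{(t+t_0)^2}+\frac{8L(b^2+\alpha^2)}{\lambda^2D^2\,t}.
$$

*(iii) In either regime, with $G_t=\sum_{i<t}\mathbb E[u_i\otimes u_i]$,*

$$
\mathbb EM_t\le\inf_{A>0}\frac{\log\det(I+A\alpha^{-2}G_t)}{\log(1+A)}. \tag{4}
$$

*Proof.* By (2), Lemma 1 applies with $\beta=0$ and $v=\alpha$. This proves (i) and (ii).

For (iii), fix $A>0$ and set

$$
W_t=\frac A{\alpha^2}\sum_{i<t:\ \xi_i=1}\frac{u_i\otimes u_i}{p_i},\qquad G=\frac A{\alpha^2}G_t .
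$$

The operator $G$ has finite trace, and $\mathbb EW_t\preceq G$. The range of $W_i$ lies in $V_i$, so $(I+W_i)^{-1}\succeq I-\Pi_{V_i}$. When $\xi_i=1$, the rank-one determinant formula gives

$$
\frac{\det(I+W_{i+1})}{\det(I+W_i)}
=1+\frac{A\langle u_i,(I+W_i)^{-1}u_i\rangle}{\alpha^2p_i}
\ge1+\frac{A\|e_i\|^2}{\alpha^2p_i}\ge1+A .
$$

Hence $M_t\log(1+A)\le\log\det(I+W_t)$. By concavity of the log-determinant,

$$
\log\det(I+W_t)\le\log\det(I+G)+\operatorname{tr}\big[(I+G)^{-1}(W_t-G)\big].
$$

The last term has nonpositive expectation, which proves (4). ∎

The limiting error in (3) tends to zero with $\eta$, while that in (1) does not. For $b>0$, the choice $\alpha=b$ only doubles the noise term in the bound for uncompressed descent.

**Parameterization efficiency.** Fix $\alpha$, and suppose that the eigenvalues of $G_t/t$ are $O(j^{-p})$ uniformly in $t$, with $p>1$. Taking $A=1$ and using

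$$
\sum_j\log(1+Kj^{-p})\le K^{1/p}\int_0^\infty\log(1+y^{-p})\,dy
$$

gives $\mathbb EM_t=O(t^{1/p})$. Accuracy $\delta$ thus costs $O(1/\delta)$ steps and an expected $O(\delta^{-1/p})$ stored directions. If the eigenvalues are $O(e^{-c_0j^{1/d}})$, take $A=t$. The numerator in (4) is then $O(\log^{d+1}t)$, so $\mathbb EM_t=O(\log^dt)$.

These rates also cover adaptively chosen inputs. If $u_i=g_i'\varphi(x_i)$ with $|g_i'|\le C$, then $G_t\preceq tC^2\Sigma$, where $P$ is the average of the marginal laws of $x_0,\dots,x_{t-1}$. Remark 1 applies to this $P$.

### B. Accuracy and Model Order of Algorithm 2

For a finite-dimensional subspace $V$, define

$$
a(V)=\int\operatorname{dist}(\varphi(x),V)\,dP(x),\qquad
\varrho(V)=\sup_{w\perp V,\ \|w\|\le1}\int|w|\,dP .
$$

The exchange step makes $a$ small. Residual sampling then gains a further factor of order $k^{-1/2}$ in $\varrho$, which is the quantity that controls the bias. The following lemmas are proved in Appendices B and C.

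**Lemma 2.** *The list $S$ produced in Step 1 satisfies $\mathbb E\,a(\mathcal H_S)\le6\sqrt{\tau_k+1/B}$.*

**Lemma 3.** *The subspace $V$ produced in Step 2 satisfies*

$$
\mathbb E[\varrho(V)^2\mid V^\circ]\le\frac{4a(V^\circ)^2+1/B}{k}.
$$

**Theorem 2.** *Let Assumptions 1–5 hold, let $k,B\ge1$ be integers, and put*

$$
\theta=145\Big(\frac1k\sum_{j>k}\sigma_j+\frac1{kB}\Big).
$$

*Algorithm 2 keeps at most $5k$ dictionary points at all times and uses at most $9kB$ warm-up inputs. It satisfies the following for every $t\ge1$.*

*(i) With constant step-size,*

$$
\Delta_t\le(1-\rho)^t\Delta_0+\frac{L\eta^2b^2+\eta\omega C^2\theta}{2\rho}. \tag{5}
$$

*(ii) With diminishing step-size,*

$$
\Delta_t\le\frac{t_0^2\,\Delta_0}{(t+t_0)^2}+\frac{8Lb^2}{\lambda^2D^2\,t}+\frac{2C^2\theta}{\lambda D^2}. \tag{6}
$$

*Proof.* The memory and sample counts were given in Sec. IV. Since $V^\circ$ contains both $\mathcal H_S$ and $\mathcal H_{S'}$, we have $a(V^\circ)^2\le a(\mathcal H_S)\,a(\mathcal H_{S'})$. The two lists are independent, so Lemma 2 gives

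$$
\mathbb E\,a(V^\circ)^2\le36(\tau_k+1/B).
$$

Lemma 3 then yields $\mathbb E\varrho(V)^2\le\theta$.

Now set $\hat g_t=\Pi_Vg_t$. The subspace $V$ is $\mathcal F_t$-measurable and contains $z_t$. By Assumption 5,

$$
\big\|\mathbb E[\hat g_t-g_t\mid\mathcal F_t]\big\|
=\sup_{w\perp V,\ \|w\|\le1}\langle w,\bar g_t\rangle
=\sup_{w\perp V,\ \|w\|\le1}\int h_tw\,dP
\le C\varrho(V).
$$

This holds however $h_t$ depends on $V$. Moreover, $\|\hat g_t\|\le\|g_t\|$. Apply Lemma 1 with $\beta^2=C^2\theta$ and $v=0$. ∎

Like (1), the bound (5) holds for all time with bounded memory. It needs neither a compact domain nor a continuous kernel. Since $\tau_k\le1$, its compression term is $O(1/k)$ in every dimension.

**Corollary 3.** *Let Assumptions 1–5 hold. Given $\delta>0$, put $\zeta=\lambda D^2\delta/C^2$ and suppose that $\zeta<\sigma_1/8$. For suitable $k$ and $B$, Algorithm 2 attains $\Delta_t\le\delta$ with model order $O(\mathcal N(\zeta))$, with $O(1/\zeta)$ warm-up inputs, and with*

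$$
t=O\Big(1+t_0\sqrt{\Delta_0/\delta}+\frac{Lb^2}{\lambda^2D^2\delta}\Big).
$$

*All implied constants are absolute.*

*Proof.* Set $\zeta'=\zeta/1160$, $k=\lceil2320\,\mathcal N(\zeta)\rceil$ and $B=\lceil1/(k\zeta')\rceil$. Then $\mathcal N(\zeta')\le1160\,\mathcal N(\zeta)\le k/2$.

Each eigenvalue above $\zeta'$ contributes more than $1/2$ to $\mathcal N(\zeta')$, so there are at most $k$ of them. Each other eigenvalue contributes at least $\sigma_j/(2\zeta')$. Hence $\tau_k\le2\zeta'\mathcal N(\zeta')\le k\zeta'$ and $\theta\le290\zeta'=\zeta/4$.

The last term of (6) is therefore at most $\delta/2$, and the first two sum to at most $\delta/2$ for $t$ of the stated order. Finally, $8/9\le\mathcal N(\zeta)\le1/\zeta$, so $k=O(\mathcal N(\zeta))$ and $kB\le k+1/\zeta'=O(1/\zeta)$. ∎

By Remark 1, the model order is $O(\delta^{-d/(d+2)})$ for Lipschitz feature maps, $O(\delta^{-d/(2r)})$ for Matérn kernels, and $O(\log^d(1/\delta))$ for Gaussian kernels. An upper bound on the spectrum is needed only to choose $k$ for a prescribed $\delta$.

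### C. Optimality of the Tradeoff

Let $P$ be uniform on $[0,1]$ and let

$$
\kappa(x,y)=\sum_{j\in\mathbb Z}s_{|j|}\,e^{2\pi\mathrm ij(x-y)},\qquad s_0\ge s_1\ge\dots\ge0,\qquad \kappa(x,x)\le1. \tag{7}
$$

The eigenvalues are $s_0,s_1,s_1,s_2,s_2,\dots$. Every spectrum of trace at most one can thus be matched up to a shift of the index by one. Krieg and Vybíral [4, Corollary 2] proved that, for all $M\ge1$, all points $x_i$ and all weights $w_i$,

$$
\Big\|\int\varphi\,dP-\sum_{i=1}^Mw_i\varphi(x_i)\Big\|^2\ge\min\Big\{\frac{s_0}2,\ \frac1{8M}\sum_{j\ge4M}s_j\Big\}. \tag{8}
$$

The next statement transfers their bound to our setting.

**Proposition 4.** *For every kernel (7) and all $\lambda,D,C>0$, there is a problem satisfying Assumptions 1–5 at every $z$ such that each $z$ of model order at most $M$, where $M\ge1$, obeys*

$$
F(z)-R^\star\ge\frac{C^2}{4\lambda D^2}\min\Big\{\sigma_1,\ \frac{\tau_{8M}}{8M}\Big\}. \tag{9}
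$$

*If $\zeta=\lambda D^2\delta/C^2<\sigma_1/8$, then any random $z$ with expected sub-optimality at most $\delta$ has expected model order at least $\mathcal N(\zeta)/160$.*

*Proof.* Take

$$
z^\star=\frac C{\lambda D}\int\varphi\,dP,\qquad F(z)=\frac\lambda2\|z-z^\star\|^2,\qquad g_t=\lambda Dz_t-C\varphi(x_t),
$$

with independent $x_t\sim P$. Then $\bar g_t=D\nabla F(z_t)$. The assumptions hold with $L=\lambda$, $b=C$, $c^2=D$, $\gamma=\lambda D$ and $h_t=-C$. Since $\sum_{j\ge4M}s_j\ge\tau_{8M}/2$, inequality (8) gives (9).

By Markov's inequality, $F(z)-R^\star\le2\delta$ with probability at least $1/2$. On this event $z\ne0$, because $F(0)=C^2\sigma_1/(2\lambda D^2)>2\delta$. If $M$ is the model order of $z$, then (9) and $8\zeta<\sigma_1$ force $\tau_{8M}\le64M\zeta$. Hence $\mathcal N(\zeta)\le8M+\tau_{8M}/\zeta\le72M$ on this event, which proves the last claim. ∎

Corollary 3 is therefore optimal up to an absolute constant over the class defined by Assumptions 1–5, which includes Tikhonov penalties. This holds even against methods that know $F$ and choose their centers freely. It is a worst-case statement for a given spectrum, and particular problems may be easier.

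**Remark 2 (KOMP satisfies neither theorem).** Let $F(z)=\frac\lambda2\|z-z^\star\|^2$ and $g_t=D\nabla F(z_t)$, where $z^\star$ is a multiple of one feature and $\|z^\star\|=\alpha/(\lambda D)$. Each update from zero has norm $\epsilon$, so KOMP deletes it. The error stays at $\alpha^2/(2\lambda D^2)$ for every step-size. Thus the term removed in Theorem 1 is a real error of KOMP.

Next, take $\kappa(x,y)=\mathbf 1\{x=y\}$ on $\{0,\dots,n\}$, with $P(0)=1/2$ and the remaining mass uniform. Let $F(z)=\frac12(z(0)-1)^2$. Set $g_t=\nabla F(z_t)$ if $x_t=0$, and $g_t=\varphi(x_t)$ otherwise. For $\eta\le1$, the assumptions hold with $D=1/2$, $c=0$ and $\lambda=L=b=C=1$.

If $\alpha\ge1$, KOMP stays at zero, with error $1/2$. If $\alpha<1$, every nonzero coordinate has magnitude at least $\eta>\epsilon$, so the model order tends to $n+1$. In contrast, Algorithm 2 attains and maintains accuracy $\delta$ with $O(1/\delta)$ points, for every $n$.

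## VI. Conclusion

The error that compression leaves in pseudo-mirror descent at small step-sizes is governed by the conditional mean of the discarded component. Making this mean zero gives exact convergence under the hypotheses of [1], with a dictionary that grows slowly in expectation. Making it uniformly small gives a fixed-memory method whose model order is optimal up to a constant. The second method needs a warm-up on independent inputs. Whether its guarantee extends to adaptively chosen inputs, for every spectrum, remains open.

## Appendix A. Proof of Lemma 1

Write $\Gamma_t=\mathbb E\|\nabla F(z_t)\|^2$ and $\Xi_t=\mathbb E\langle\nabla F(z_t),\bar g_t\rangle$. Smoothness gives

$$
F(z_{t+1})\le F(z_t)-\eta_t\langle\nabla F(z_t),\hat g_t\rangle+\frac{L\eta_t^2}2\|\hat g_t\|^2 .
$$

Condition the inner product on $\mathcal F_t$, and apply Young's inequality with parameter $\omega$ to the mean compression error. With Assumption 4, this yields

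$$
\Delta_{t+1}\le\Delta_t-\eta_t\Big(1-\frac{Lc^2\eta_t}2\Big)\Xi_t+\frac{\eta_t}{2\omega}\Gamma_t+\frac{\eta_t\omega\beta^2+L\eta_t^2(b^2+v^2)}2 .
$$

If $\bar\rho(\eta_t,\omega)>0$, then $Lc^2\eta_t<2$. Assumption 1 bounds the two middle terms by $-\bar\rho(\eta_t,\omega)\Gamma_t/(2\lambda)$, and Assumption 2 gives

$$
\Delta_{t+1}\le\big(1-\bar\rho(\eta_t,\omega)\big)\Delta_t+\frac{\eta_t\omega\beta^2+L\eta_t^2(b^2+v^2)}2 . \tag{10}
$$

In the constant regime, replace $\bar\rho$ by $\rho$, using $\Delta_t\ge0$, and sum the geometric series.

In the diminishing regime, take $\omega=2/D$ and put $m=t+t_0$. Since $Lc^2\eta_t\le1$, we have $\bar\rho(\eta_t,\omega)\ge\lambda D\eta_t/2=2/m$. Set

$$
y_t=\Delta_t-\frac{2\beta^2}{\lambda D^2},\qquad K=\frac{8L(b^2+v^2)}{\lambda^2D^2}.
$$

Then (10) implies $y_{t+1}\le(1-2/m)y_t+K/m^2$, and hence

$$
m(m-1)\,y_{t+1}\le(m-1)(m-2)\,y_t+K .
$$

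Summing gives $(t+t_0-1)(t+t_0-2)\,y_t\le(t_0-1)(t_0-2)\Delta_0+tK$. Because $t_0\ge2$, it follows that $y_t\le t_0^2\Delta_0/(t+t_0)^2+K/t$. ∎

## Appendix B. Proof of Lemma 2

Put $n=2k-1$. For the analysis, run the exchange for all $T$ steps. Let $S_t$ be the list before step $t$, let $Y_t$ be the enlarged list, and let $J_t$ be the position of the new input.

For a list $Y=(y_1,\dots,y_{2k})$, lift the features to

$$
\tilde\varphi_i=(\varphi(y_i),\sqrt\nu\,\mathbf e_i)\in\mathcal H\oplus\mathbb R^{2k},
$$

where $\mathbf e_i$ is the $i$-th coordinate vector. Their Gram matrix is $K_Y+\nu I$. Let $d_i$ be the distance from $\tilde\varphi_i$ to the span of the other lifted vectors. Write $\operatorname{vol}(Y)=\det(K_Y+\nu I)$, and let $Y_{-i}$ be $Y$ without position $i$. Then

$$
d_i^{-2}=[(K_Y+\nu I)^{-1}]_{ii}=\frac{\operatorname{vol}(Y_{-i})}{\operatorname{vol}(Y)} .
$$

The deletion probabilities $p_i(Y)$ are thus proportional both to $d_i^{-2}$ and to $\operatorname{vol}(Y_{-i})$. The unlifted distances $\bar d_i=\operatorname{dist}(\varphi(y_i),\mathcal H_{Y_{-i}})$ satisfy $\bar d_i\le\min\{1,d_i\}$.

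**Step 1: deleted points are close to the remaining span.** Let $U$ be a leading eigenspace of $\Sigma$ of dimension $\min\{k,\dim\mathcal H\}$. Put $r(x)^2=\operatorname{dist}(\varphi(x),U)^2+\nu$, so that $\int r^2dP=\tau_k+\nu$.

Let $Q$ project onto the $2k$-dimensional span of the $\tilde\varphi_i$, and let $\Pi$ project onto $(U\oplus0)^\perp$. Let $(\chi_i)$ be the basis of the range of $Q$ dual to $(\tilde\varphi_i)$. Then $Q=\sum_i\langle\chi_i,\cdot\rangle\tilde\varphi_i$, $\|\chi_i\|=1/d_i$ and $\|\Pi\tilde\varphi_i\|=r(y_i)$. Since $\dim U\le k$,

$$
k\le\operatorname{tr}(\Pi Q)=\sum_i\langle\chi_i,\Pi\tilde\varphi_i\rangle\le\sum_i\frac{r(y_i)}{d_i}\le\Big(2k\sum_i\frac{r(y_i)^2}{d_i^2}\Big)^{1/2}.
$$

It follows that

$$
\sum_ip_id_i^2=\frac{2k}{\sum_id_i^{-2}}\le4\sum_ip_i\,r(y_i)^2 .
$$

The last sum is the conditional mean of $r^2$ at the deleted point. Each of the $n+T\le2T$ inputs is deleted at most once, so the total of $r^2$ over deleted points is at most its total over all inputs. Taking expectations,

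$$
\frac1T\sum_{t<T}\mathbb E\sum_ip_i(Y_t)\,d_i(Y_t)^2\le8(\tau_k+\nu). \tag{11}
$$

**Step 2: new points resemble deleted points.** Let $\pi$ be the law on $\mathcal X^n$ whose density with respect to $P^n$ is proportional to $\operatorname{vol}$. Let $H_t=\mathrm{KL}(\operatorname{law}(S_t)\,\|\,\pi)$, where KL is relative entropy. Positive semidefiniteness and Hadamard's inequality give $\nu^n\le\operatorname{vol}(S)\le(1+\nu)^n$. Since $S_0\sim P^n$, we have $H_0\le n\log(1+B)$.

Suppose a list with law $\pi$ is enlarged by a new input, and call the result $(Y^\pi,J^\pi)$. Its density with respect to $P^{n+1}$ times counting measure is proportional to $\operatorname{vol}(Y_{-j})$. The conditional law of $J^\pi$ given $Y^\pi$ is therefore $p(Y^\pi)$. In particular, applying the deletion rule to $Y^\pi$ returns a list with law $\pi$.

Let $q_t(Y)$ be the conditional law of $J_t$ given $Y_t=Y$ in the actual chain. Data processing for the insertion, the chain rule for relative entropy, and data processing for the deletion give, in turn,

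$$
\begin{aligned}
H_t&\ge\mathrm{KL}\big(\operatorname{law}(Y_t,J_t)\,\|\,\operatorname{law}(Y^\pi,J^\pi)\big)\\
&=\mathrm{KL}\big(\operatorname{law}(Y_t)\,\|\,\operatorname{law}(Y^\pi)\big)+\mathbb E\,\mathrm{KL}\big(q_t(Y_t)\,\|\,p(Y_t)\big)\\
&\ge H_{t+1}+\mathbb E\,\mathrm{KL}\big(q_t(Y_t)\,\|\,p(Y_t)\big).
\end{aligned}
$$

Summing over $t$,

$$
\sum_{t<T}\mathbb E\,\mathrm{KL}\big(q_t(Y_t)\,\|\,p(Y_t)\big)\le n\log(1+B). \tag{12}
$$

**Step 3: combining the bounds.** The Gibbs variational inequality, with $e^y\le1+(e-1)y$ on $[0,1]$, shows that every probability vector $q$ satisfies

$$
\sum_iq_i\bar d_i\le\mathrm{KL}(q\|p)+\log\sum_ip_ie^{\bar d_i}\le\mathrm{KL}(q\|p)+(e-1)\sum_ip_id_i .
$$

The new input is independent of $S_t$, so

$$
\mathbb E\,a(\mathcal H_{S_t})=\mathbb E\,\bar d_{J_t}(Y_t)=\mathbb E\sum_iq_{t,i}(Y_t)\,\bar d_i(Y_t).
$$

Average over $t<T$, and use (11), (12) and the Cauchy–Schwarz inequality. As $S=S_{t^\circ}$,

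$$
\mathbb E\,a(\mathcal H_S)\le\frac{\log(1+B)}B+(e-1)\sqrt{8(\tau_k+1/B)} .
$$

Finally, $\log(1+B)\le\sqrt B$ and $1+(e-1)\sqrt8<6$. ∎

## Appendix C. Proof of Lemma 3

We use the contraction inequality of Ledoux and Talagrand [23, proof of Theorem 4.12] in the following form. If $\mathcal A\subset\mathbb R^k$ is bounded, $\Phi$ is convex and nondecreasing, and the $\varepsilon_l$ are independent uniform signs, then

$$
\mathbb E\,\Phi\Big(\sup_{y\in\mathcal A}\sum_l\varepsilon_l|y_l|\Big)\le\mathbb E\,\Phi\Big(\sup_{y\in\mathcal A}\sum_l\varepsilon_ly_l\Big). \tag{13}
$$

Condition on $V^\circ$ throughout, and put $e(x)=(I-\Pi_{V^\circ})\varphi(x)$. For block $l$, let $m_l$ be the average of $\|e(x)\|$ over its $B$ inputs, and let $x_l^*$ be the kept point. Define

$$
Z_l=m_l\,\frac{e(x_l^*)}{\|e(x_l^*)\|},
$$

with $Z_l=0$ if $m_l=0$. The vectors $Z_1,\dots,Z_k$ are independent and identically distributed, and they lie in $V$.

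Given the inputs of block $l$, the mean of $|\langle w,Z_l\rangle|$ is the block average of $|\langle w,e(x)\rangle|$. Also, $\|e(x)\|\in[0,1]$ has variance at most $1/4$. Hence, for each fixed $w\in\mathcal H$,

$$
\mathbb E|\langle w,Z_l\rangle|=\Lambda(w):=\int|\langle w,e(x)\rangle|\,dP(x),\qquad
\mathbb E\|Z_l\|^2\le a(V^\circ)^2+\frac1{4B}. \tag{14}
$$

If $w\perp V$, then $w(x)=\langle w,e(x)\rangle$ for all $x$, and $\langle w,Z_l\rangle=0$ for all $l$. Therefore

$$
\varrho(V)\le\sup_{\|w\|\le1}\Big(\Lambda(w)-\frac1k\sum_l|\langle w,Z_l\rangle|\Big).
$$

All suprema here and below are nonnegative, since $w=0$ is allowed. Let $(Z_l')$ be an independent copy of $(Z_l)$. Jensen's inequality, symmetry and the triangle inequality in $L^2$ give

$$
\begin{aligned}
\mathbb E\varrho(V)^2
&\le\frac1{k^2}\,\mathbb E\Big(\sup_{\|w\|\le1}\sum_l\varepsilon_l\big(|\langle w,Z_l'\rangle|-|\langle w,Z_l\rangle|\big)\Big)^2\\
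&\le\frac4{k^2}\,\mathbb E\Big(\sup_{\|w\|\le1}\sum_l\varepsilon_l|\langle w,Z_l\rangle|\Big)^2 .
\end{aligned}
$$

Apply (13), given the $Z_l$, with $\Phi(y)=\max\{y,0\}^2$. Together with (14), this yields

$$
\mathbb E\varrho(V)^2\le\frac4{k^2}\,\mathbb E\Big\|\sum_l\varepsilon_lZ_l\Big\|^2=\frac4k\,\mathbb E\|Z_1\|^2\le\frac{4a(V^\circ)^2+1/B}{k}.\qquad∎
$$
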